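# The Minimax Simulation Cost of Runtime Model Checking for Look-Ahead Shields

Claude

*Autonomous unpublished manuscript*

## Abstract

A look-ahead shield estimates, at each of $T$ steps, the probability of violating a regular safety property within the next $H$ steps. Fresh Monte Carlo sampling does this to accuracy $\epsilon$, with overall failure probability $\delta$, using order $TH\epsilon^{-2}\log(T/\delta)$ simulator calls. We determine how far this can be reduced for a fixed task policy, an exact black-box simulator and an arbitrarily large state space. If the run is overridden at most $B-1$ times in expectation, the minimax expected number of calls is

$$\Theta\Big(H\Big(\frac T\epsilon+\frac{\min\{T,BH\}}{\epsilon^2}\Big)\log\frac{\min\{T,B/\epsilon\}}{\delta}\Big)$$

for $\epsilon,\delta$ below an absolute constant. We also determine, up to constants, the trade-off between simulation and the expected number of inaccurate estimates. The lower bounds allow adaptive, branching and reused simulations, and hold already for invariant properties.

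## 1 Introduction

Shielding [2] protects a reinforcement learning agent by overriding actions that are judged unsafe. In large systems that judgement is made by simulation. The paper *Shielding Regular Safety Properties in Reinforcement Learning* [1] samples $H$-step paths from the current state and counts the violations (its Proposition 5.4 and Algorithm 3). It repeats this at every step, and the proof of its Theorem 6.5 takes a union bound over the episode.

Hoeffding's sample size is optimal for one estimate in the worst case [6]. The $T$ estimates, however, concern successive states of the very system being simulated. A high risk cannot persist for long without a violation or an override, and the risk cannot change substantially very often. We ask how much simulation these two facts can save.

Throughout, the task policy is fixed, the simulator is exact, and cost is the expected total over an episode. Our contributions are as follows.

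(1) We find the minimax cost of being accurate at all steps (Theorem 4.5). Without overrides and with $T\ge H/\epsilon$, it is $\Theta(H\epsilon^{-1}\log(1/(\epsilon\delta)))$ calls per step. This saves a factor $1/\epsilon$ over [1] and removes the dependence on $T$.

(2) We find the minimax cost when $M$ inaccurate estimates are allowed in expectation (Theorem 4.6). Without overrides, tracking the risk at all but a small fixed fraction of the steps of one long window costs $\Theta(\epsilon^{-4})$ calls per step, independently of $H$.

(3) For comparing the risk with a threshold, we give bounds that match when $\delta\le\epsilon$ and otherwise differ by a factor $O(\log(1/\epsilon))$ (Theorem 4.7).

These results concern the model checking procedure of [1]. They do not rely on its closed-loop safety theorem.

## 2 Related Work

**Shielding by simulation.** Sampled look-ahead is used in [1, 9]. The recent recovery-based shield of Goodall and Belardinelli [10] also uses a Hoeffding sample size for each check. Heck et al. [11] study which safety and permissiveness guarantees a probabilistic shield can offer in a known model. We know of no earlier lower bound on the simulation cost of a whole run.

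**Estimating one probability.** Sequential tests are standard in statistical model checking [15]. Dagum et al. [7] adapt the sample size to the variance through a pilot estimate, and we use their idea. Running such an estimator at every step retains the factor $\log T$ and does not exploit the slow movement of the risk.

**Avoiding union bounds.** Biased random walks remove logarithmic factors in noisy computation [8] and sparse recovery [14]. Our renewal rule adapts an idea of Assadi and Wang [3], in which an incumbent accumulates a sampling budget and is replaced when challenges exhaust it. Change detection with costly observations [5] and dynamic trace estimation [16] are related problems in which the amount of change is assumed. Here it is derived from the dynamics, and a hard instance must use the same dynamics for the run and for every simulation. Our change-of-measure step is standard in bandit theory [12, 13].

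## 3 Preliminaries

Logarithms are natural. The symbols $O,\Omega,\Theta,\gtrsim$ hide absolute constants, and $c>0$ is a sufficiently small absolute constant. We write $\mathrm{kl}(x,y)$ for the relative entropy between Bernoulli laws.

**Product chain and risk.** Fixing the task policy and taking the product with an automaton for the bad prefixes gives a finite Markov chain $P$ [1, 4]. Its set $F$ of accepting states is closed under transitions. A proposed action can be included in the state. The *risk* is

$$V(s)=\Pr(s\models\Diamond^{\le H}\mathit{accept}),$$

so $V=1$ on $F$. A *rollout* simulates $H$ steps from $s$ and yields a Bernoulli sample of mean $V(s)$.

**Runs with overrides.** A run is a sequence $s_0,\dots,s_{T-1}$. After step $t$, a controller that may see everything so far either lets $s_{t+1}\sim P(\cdot\mid s_t)$ or *overrides* and chooses $s_{t+1}$ arbitrarily. Each backup action or reset counts as an override. We assume that the expected number of overrides is at most $B-1$, for an integer $1\le B\le T$.

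Write $V_t=V(s_t)$. Stopping times and adapted sets refer to the history up to the end of step $t$, including simulations. The *cells* of length $w$ are the intervals $[jw,(j+1)w)$.

**Proposition 3.1** (Occupation and movement).

*(1) We have $\mathbb E\sum_{t:s_t\notin F}V_t\le BH$. If $\mathcal C$ is an adapted set of times with $s_t\notin F$, at most one in each cell, then $\mathbb E\sum_{t\in\mathcal C}V_t\le B(H/w+2)$.*

*(2) Let $0<v\le1$ and $U_t=\min\{V_t,v\}$. For stopping times $\sigma_1\le\sigma_1'\le\sigma_2\le\sigma_2'\le\dots\le T-1$,*

$$\mathbb E\sum_i(U_{\sigma_i'}-U_{\sigma_i})^2\le2Bv.$$

Part (2) is a classical convexity argument, available because the risk is a submartingale between overrides. All proofs are in Appendix A.

## 4 Problem Setup

**Assumption 4.1** (Black-box access). *A monitor knows the numerical parameters, including $B$. It sees $s_t$ and must report before $s_{t+1}$ is generated. One call returns an independent sample from $P(\cdot\mid s)$, for any state $s$ previously seen in the run or in a simulation. The monitor sees the names of these states and whether they lie in $F$. It has no other access to the chain.*

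This is our formal version of Assumption 5.2 of [1]. Monitors may randomize and have unlimited memory. Each guarantee below must hold for every finite chain, initial state and controller as in Section 3.

**Problem 4.2** (Accuracy at all steps). *With probability at least $1-\delta$, every report is within $\epsilon$ of $V_t$.*

**Problem 4.3** (Mistake budget). *The expected number of reports further than $\epsilon$ from $V_t$ is at most $M$.*

**Problem 4.4** (Threshold checking). *With probability at least $1-\delta$, the monitor reports "safe" whenever $V_t\le p-\epsilon$ and "unsafe" whenever $V_t>p$.*

The *minimax cost* of a problem is the infimum, over monitors that solve it, of the worst-case expected number of calls. Put

$$W=\min\{T,BH\},\qquad K_1=\min\{T,B/\epsilon\}.$$

**Theorem 4.5.** *Under Assumption 4.1, for $0<\epsilon,\delta\le c$, the minimax cost of Problem 4.2 is*

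$$\Theta\Big(H\Big(\frac T\epsilon+\frac W{\epsilon^2}\Big)\log\frac{K_1}\delta\Big).$$

**Theorem 4.6.** *Under Assumption 4.1, for $0<\epsilon\le c$ and $0<M\le c\min\{T,BH/\epsilon\}$, the minimax cost of Problem 4.3 is*

$$\Theta\Big(\frac{HT}\epsilon\log\Big(1+\frac{K_1}M\Big)+\frac{HW}{\epsilon^2}\log\Big(1+\frac{K_2}M\Big)\Big),\qquad K_2=\min\Big\{T,\frac B{\epsilon^2},\frac{BW}{M\epsilon^2}\Big\}.$$

The range of $M$ is maximal up to the constant. If $M\ge\min\{T,BH/\epsilon\}$, reporting $0$ outside $F$ and $1$ inside suffices, by Proposition 3.1(1).

**Theorem 4.7.** *Under Assumption 4.1, let $0<p,\delta\le c$ and $0<\epsilon\le p/10$, and put*

$$A=H\Big(\frac Tp+\frac{\min\{pT,BH\}}{\epsilon^2}\Big).$$

*The minimax cost of Problem 4.4 is $\Omega(A\log(B/\delta))$ and $O(A\log(B/(\epsilon\delta)))$.*

**Comparison to fresh sampling.** The first row below is the cost of [1], which is therefore optimal when every step may be overridden.

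| Setting | Guarantee | Minimax calls per step |
|---|---|---|
| $B=T$ | all steps | $\Theta(H\epsilon^{-2}\log(T/\delta))$ |
| $B=1$, $T=H\ge1/\epsilon$ | all steps | $\Theta(H\epsilon^{-2}\log(1/(\epsilon\delta)))$ |
| $B=1$, $T\ge H/\epsilon$ | all steps | $\Theta(H\epsilon^{-1}\log(1/(\epsilon\delta)))$ |
| $B=1$, $T=H\ge1/(\alpha\epsilon^2)$ | $M=\alpha T$, $\alpha\le c$ | $\Theta(1/(\alpha\epsilon^4))$ |

These are averages over the episode. A single step can cost more.

## 5 Model checking along a run

Fix an accuracy $\eta$ and a cap $v$ with $0<\eta\le v\le1$, and an error level $0<\beta\le2^{-16}$. Write $U=\min\{V,v\}$ and $\lambda=\log(1/\beta)$. For a large absolute constant $C_0$, let

$$n(x)=\lceil C_0(x+\eta)\lambda/\eta^2\rceil.$$

The *clipped mean* of a set of rollouts is the smaller of $v$ and their mean. We use two subroutines.

- $\mathrm{Est}(s)$ computes the clipped mean $y$ of $n(0)$ rollouts. It returns the clipped mean of $n(y)$ new rollouts.
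- $\mathrm{Test}(s,x)$ computes the clipped mean $y$ of $n(x)$ rollouts. It raises an alarm if $|y-x|>3\eta/8$.

**Proposition 5.1.**

*(1) $\mathrm{Est}(s)$ is within $\eta/8$ of $U(s)$ with probability at least $1-\beta$. Its mean is at most $U(s)$, and it uses $O((U(s)+\eta)\lambda/\eta^2)$ rollouts in expectation.*

*(2) The alarm probability is at most $\beta$ if $|U(s)-x|\le\eta/4$, and at least $1-\beta$ if $|U(s)-x|>\eta/2$.*

The tracker also takes a cell length $w$ and a *gate*, which declares each time open or closed before the tracker acts.

**Algorithm 1** (Tracker). Perform a *check* at the first open time of each cell. Keep the estimate $x$ unchanged between checks.

1. To *start a phase*, set $x\leftarrow\mathrm{Est}(s_t)$ and $j,m,\ell\leftarrow0$. The first check does only this.
2. At every later check, increment $j$. Then repeat the following.
   - Run $\mathrm{Test}(s_t,x)$ and increment $m$. If it raises an alarm, increment $\ell$.
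   - If $m-2\ell=j$, keep $x$ and end the check.
   - Otherwise, if $m=2j$, start a new phase and end the check.

Each check thus adds two tests to the phase's budget. An estimate that has been right for a long time has a large reserve and is unlikely to be lost to noise. An estimate that has become wrong exhausts any reserve with high probability.

Call a cell *spoiled* if $|x-U_t|>\eta$ at the end of one of its open steps.

**Proposition 5.2.** *Let $K\ge\min\{T,Bv/\eta^2\}$. For an absolute constant $C_1\ge1$, the expected number of spoiled cells is at most $C_1K(\beta+\mathbf 1[w>1])$. The expected number of rollouts is at most*

$$C_1\lambda\eta^{-2}\,\mathbb E\sum_{\text{checks }t}(U_t+\eta).$$

Our monitors combine two trackers. A coarse one detects whether the risk is appreciable and opens the gate of a fine one.

## 6 Hiding the risk

We first describe chains with hidden states. Every call or step of the run creates a new node, and the monitor learns only whether that node lies in $F$. Appendix A.4 converts such a chain into an ordinary finite chain. The property is the invariant "never enter $F$".

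**Definition 6.1** (Marked chain). Let $a\le\lceil H/2\rceil$, let $w$ divide $a$, and let $f:\mathbb Z\to[0,1]$. The chain runs in periods with positions $0,\dots,H-1$. The first $a$ positions are divided into *blocks* of length $w$.

- On entering a block, the chain draws an independent hidden *mark*. An *unsigned* mark is $1$ with probability $\rho\le1/4$ and otherwise $0$. A *signed* mark is $1$ or $-1$ with probability $\rho\le1/4$ each, and otherwise $0$.
- On leaving position $a-1$, it draws a hidden *failure bit* of mean $f(S)$, where $S$ is the sum of the period's marks.
- On leaving position $H-1$, it enters $F$ if that bit is $1$. Otherwise it begins a fresh period.

The run begins with $B$ segments of length $(r-1)H+a\le T/B$. An override restarts the chain between segments. The blocks of these segments occupy $D=Bra$ steps in total.

Exactly one period ends in any $H$ transitions. Within a block, the risk is therefore the conditional mean of $f(S)$ given the marks so far. Given the past, let $V^{(0)}$ and $V^{(1)}$ be its values when the block's mark is $0$ and $1$. Call the block *ambiguous* if the run is outside $F$ and no report is correct for both values.

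**Proposition 6.2.** *Suppose that $\mathrm{kl}(f(S),f(S+1))\le\kappa$ for all possible sums $S$, and that each block is ambiguous with probability at least $1/4$. A monitor that makes at most $M$ mistakes in expectation on every finite chain has worst-case expected cost*

$$Q\ge\frac{HD}{32\kappa w}\log\frac{\rho D}{32M}.$$

*If $w=1$, the same bound with $M=\delta<1/8$ holds for monitors that make no mistake with probability at least $1-\delta$.*

The reason is that a mark influences observations only through failure bits. However the simulations branch, exposing each such bit takes $H/2$ calls of its own.

## 7 Conclusion

For a fixed policy and an exact black-box simulator, the cost of estimating look-ahead risk along a run is now known up to constants. Fresh sampling is optimal under unrestricted overrides and wasteful on long runs with few of them.

Three questions remain. Theorem 4.7 has a logarithmic gap when $\delta$ is much larger than $\epsilon$. We have not determined the cost of threshold checking with a mistake budget. Finally, our lower bounds use very large state spaces and, for $B>1$, scheduled restarts, so small models or particular override rules may admit cheaper monitors.

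## A Technical Proofs

### A.1 Proof of Proposition 3.1

**(1)** At time $0$ and after each override, sample an infinite path of $P$. Let the run follow it, revealing one state at a time, until the next override. If $s_t\notin F$, then $V_t$ is the conditional probability that the current path first enters $F$ during $(t,t+H]$. For each path this event holds for at most $H$ consecutive times, and these meet at most $H/w+2$ cells. The expected number of paths is at most $B$.

**(2)** Since $F$ is closed, $V(s)=P^H(s,F)$ and $PV(s)=P^{H+1}(s,F)\ge V(s)$. Let $O_t$ count the overrides used to generate $s_1,\dots,s_t$. Then $V_t+O_t$ is a submartingale.

Let $\varphi(x)=\int_0^x2\min\{z,v\}\,dz$. On $[0,1]$ this function is convex and increasing, with $0\le\varphi,\varphi'\le2v$. Hence $\Phi_t=\varphi(V_t)+2vO_t$ is also a submartingale. Moreover,

$$\varphi(y)-\varphi(x)-\varphi'(x)(y-x)=\int_x^y(\varphi'(z)-\varphi'(x))\,dz\ge(\min\{y,v\}-\min\{x,v\})^2,$$

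by keeping only the part of the integral below $v$.

For stopping times $\sigma\le\sigma'$, optional stopping gives

$$\mathbb E[\varphi'(V_\sigma)(V_{\sigma'}-V_\sigma)]\ge-2v\,\mathbb E[O_{\sigma'}-O_\sigma].$$

Therefore $\mathbb E(U_{\sigma'}-U_\sigma)^2\le\mathbb E[\Phi_{\sigma'}-\Phi_\sigma]$. The expected increments of $\Phi$ between the given intervals are nonnegative, so the sum is at most $\mathbb E\Phi_{T-1}\le2v+2v(B-1)$. ∎

### A.2 Proof of Proposition 5.1

Let $y$ be the clipped mean of $n$ rollouts, and let $\theta\ge0$ satisfy $|U-\theta|\ge d>0$. Then

$$\Pr\big((y-\theta)(U-\theta)\le0\big)\le\exp\Big(-\frac{nd^2}{2(\theta+d)}\Big).\tag{1}$$

To see this, suppose first that $U\ge\theta+d$. Then $v>\theta$, so the event requires the unclipped mean to be at most $\theta$, while $V\ge\theta+d$. If instead $U\le\theta-d$, the event requires $v\ge\theta$. Then $V=U$, and the unclipped mean is at least $\theta$. In both cases apply Chernoff's bound $e^{-n\,\mathrm{kl}(\theta,V)}$ with $\mathrm{kl}(\theta,V)\ge(\theta-V)^2/(2\max\{\theta,V\})$.

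Part (2) follows from (1) with $\theta=x\pm3\eta/8$ and $d=\eta/8$. Negative thresholds cannot be crossed.

For part (1), the pilot mean satisfies $y+\eta\ge(U+\eta)/2$ with probability at least $1-\beta/2$. This is automatic if $U\le\eta$, and otherwise follows from (1) with $\theta=d=U/2$. On that event, apply (1) to the second sample with $\theta=U\pm\eta/8$. By Jensen's inequality a clipped mean has expectation at most $U$, which gives the bounds on the mean and the cost. ∎

### A.3 Proof of Proposition 5.2

**Number of phases.** Let $R$ be the number of phases. Call a phase *moving* if, at one of its later checks, $U$ differs by more than $\eta/8$ from its value at the start of the phase. The check that ends the phase is included. Apply Proposition 3.1(2), stopping each interval at the first such check or else at the end of the phase. At most $128Bv/\eta^2$ phases are moving in expectation.

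Suppose that a phase is not moving, has an initial estimate accurate to $\eta/8$, and is nevertheless replaced. All its tests then have $|U-x|\le\eta/4$. At replacement $m=2j$ and $m-2\ell<j$, so $\ell>m/4$. Take a union bound over $m$ and over the set of tests that raise alarms. Given that the phase starts, this event has probability at most

$$\sum_{m\ge1}2^m\beta^{m/4}\le1/7.$$

Consequently

$$\mathbb ER\le1+(\beta+1/7)\,\mathbb ER+128Bv/\eta^2.$$

Since also $R\le T$, we have $\mathbb ER=O(K)$.

**Spoiled cells.** At the start of the $j$th later check of a phase, $m-2\ell=j-1$. If $|U-x|>\eta/2$, each test raises $m-2\ell$ by one with probability at most $\beta$, and otherwise lowers it by one. This walk ever gains one with probability at most $\beta/(1-\beta)\le2\beta$. So such a check keeps $x$ with probability at most $2\beta$, and otherwise starts a phase.

The expected number of such checks is therefore at most $2\mathbb ER$, and at most $4\beta\,\mathbb ER$ of them keep $x$. Inaccurate calls to Est add at most $\beta\,\mathbb ER$. Thus $O(\beta K)$ checks, in expectation, end with $|U-x|>\eta/2$.

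In any other spoiled cell, $U$ moves by more than $\eta/2$ after the check. This is impossible if $w=1$. In general, Proposition 3.1(2) bounds the expected number of such cells by $\min\{T,8Bv/\eta^2\}$.

**Cost.** Let $x_t^-$ and $x_t^+$ be the estimates before and after a check, with $x_t^-=0$ at the first one. A new estimate has mean at most $U_t$, and an estimate above $U_t+\eta/2$ is kept with probability at most $2\beta$. Conditionally on the history before the check,

$$\mathbb E\,x_t^+\le2U_t+\eta/2+2\beta x_t^-.$$

Since $\sum x_t^-\le\sum x_t^+$, we obtain $\mathbb E\sum x_t^-\le4\,\mathbb E\sum(U_t+\eta)$. The invariant $m\le2j$ bounds the rollouts spent on tests by $2\sum n(x_t^-)$. Each check calls Est at most once, so Proposition 5.1 completes the bound. ∎

### A.4 Proof of Proposition 6.2

**One block.** First consider a monitor acting on the hidden chain. Fix a block and condition on everything generated before its mark $\xi$, including hidden data. Suppose that the block is ambiguous. Let $N$ be the number of calls made during it, and let $\mathbb P_0,\mathbb P_1$ be the laws of the observations during it when $\xi=0,1$.

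Reveal every other mark to the monitor as it is drawn, and sample each failure bit only when it first affects an observation. The only bits whose laws depend on $\xi$ are those drawn in the same period below the block's first node. Each has law $\mathrm{Ber}(f(S'+\xi))$ for a known $S'$.

The run itself exposes none of these bits during the block. Exposing one by simulation requires $H-a+1\ge H/2$ calls, starting with the call that draws it. These sets of calls are disjoint for different bits, so at most $2N/H$ bits are exposed. The chain rule for relative entropy, applied up to the end of the block, gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le2\kappa\,\mathbb E_0N/H\le4\kappa\,\mathbb EN/H.$$

The second step uses $\Pr(\xi=0)\ge1/2$.

Let $G$ be the event that at least half of the block's reports are incorrect for $V^{(0)}$. The Bretagnolle–Huber inequality [13, Theorem 14.2] states that

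$$\mathbb P_0(G)+\mathbb P_1(G^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}.$$

By ambiguity, there are at least $w/2$ mistakes if $\xi=0$ and $G$ holds, or if $\xi=1$ and $G$ fails. Both mark values have probability at least $\rho$. The conditional expected number of mistakes in the block is therefore at least

$$\frac{w\rho}4\exp(-4\kappa\,\mathbb EN/H).\tag{2}$$

**All blocks.** Let $g\ge D/(4w)$ be the expected number of ambiguous blocks. Summing (2) and applying Jensen's inequality gives

$$M\ge\frac{w\rho g}4\exp\Big(-\frac{4\kappa Q}{Hg}\Big).$$

For the guarantee with failure probability $\delta$ and $w=1$, count only ambiguous blocks that have no earlier mistake. Their expected number is $g\ge D/4-\delta D\ge D/8$. At most one mistake is counted in any run, so the same inequality holds with $M=\delta$.

The right side increases with $g$. In both cases, therefore,

$$M\ge\frac{\rho D}{32}\exp\Big(-\frac{32\kappa wQ}{HD}\Big).\tag{3}$$

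**Removing the hidden states.** Build a tree of depth $J$ with absorbing leaves. Every internal node has $J$ children labelled $y$ for each hidden state $y$. From a node labelled $x$, each such child has probability $P(y\mid x)/J$, where $P$ is the hidden chain. The root uses the initial law, and each segment starts with a transition from the root. A node lies in $F$ if its label does.

Number the children of each node by an independent uniform permutation, and name a node by its sequence of child numbers. Every realization is an ordinary finite chain. If $J>T+H$, the risk at each node of the run equals that of its label.

Take a monitor that is valid on all finite chains and has cost $Q<\infty$. Cut it off after $n$ calls, with arbitrary reports thereafter, and let $J>n+T+H$. Until some child is sampled twice, the labels follow the hidden chain, and each child number is uniform among the unused ones, independently of the labels. A repeat has probability at most $\zeta=(n+T)^2/J$.

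A monitor for the hidden chain can generate these names itself. It then has cost at most $Q+n\zeta$. Its expected number of mistakes, or its failure probability, exceeds the original bound by at most $T(Q/n+\zeta)$. Apply (3), let $J\to\infty$, and then let $n\to\infty$. Rearranging gives the proposition. ∎

### A.5 Choosing the block length

Let $t_0=\lfloor T/B\rfloor$ and $r_0=\max\{1,\lfloor t_0/H\rfloor\}$. Let $a$ be the largest power of two not exceeding $\min\{\lceil H/2\rceil,t_0\}$. Every $r\le r_0$ is allowed in Definition 6.1. Considering the cases $t_0\ge H$ and $t_0<H$ gives

$$W/4\le Ba\le W,\qquad Br_0a\ge T/16,\qquad r_0\ge T/(16W).\tag{4}$$

For a parameter $\mu>0$, put $\rho=\min\{1/4,\mu w/a\}$ and $K=\min\{D/4,Br\mu\}$. A period then contains at most $\mu$ positive marks in expectation.

**Lemma A.1.** *Suppose that the hypotheses of Proposition 6.2 hold for every power of two $w\le a$, and that*

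$$128M\le D\min\{1/4,\mu\}.\tag{5}$$

*Then $Q\gtrsim(HD/\kappa)\log(1+K/M)$. If $K\ge1/8$, the same bound holds for failure probability $M=\delta\le2^{-10}$, without assuming (5).*

*Proof.* Take the least power of two $w$ with $wK\ge128M$. Condition (5) gives $aK\ge128M$, so $w\le a$. In the failure-probability case, $w=1$.

If $w=1$, then $\rho D=K\ge128M$, and Proposition 6.2 gives the claim.

If $w>1$, then $K<128M\le D/4$, so $K=Br\mu$. Hence $\rho D=\min\{D/4,wK\}\ge128M$, and $w<256M/K$. Proposition 6.2 gives $Q\gtrsim(HD/\kappa)(K/M)$, which suffices. ∎

### A.6 Proof of Theorems 4.5 and 4.6

We treat Theorem 4.6 first. Since $\min\{T,BH/\epsilon\}=\min\{T,W/\epsilon\}$, its assumption on $M$ implies $K_1\le K_2$.

**Calibrating a tracker.** Given a bound $K$ as in Proposition 5.2, put $M'=M/3$.

- If $M'\ge4C_1K$, take $\beta=2^{-16}$ and let $w$ be the largest power of two not exceeding $M'/(2C_1K)$.
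- Otherwise take $w=1$ and $\beta=\min\{2^{-16},M'/(C_1K)\}$.

In both cases the expected number of spoiled cells is at most $M/(3w)$, and $\lambda/w=O(\log(1+K/M))$.

**Upper bound.** The coarse tracker has cap $\epsilon$ and accuracy $\epsilon/4$. It is calibrated with $K=16K_1$, and its gate is open outside $F$.

The fine tracker has cap $v=\min\{1,3BH/M\}\ge\epsilon$ and accuracy $\epsilon$. It is calibrated with $K=16K_2$. This is a valid bound: when $W=BH$ it is immediate, and when $W=T$ we have $K_2=\min\{T,B/\epsilon^2\}$. Its gate is open outside $F$ whenever the coarse estimate exceeds $\epsilon/2$.

Write $w_1,w_2$ for the two cell lengths. Then $w_2$ divides $w_1$, and $w_1\le\max\{1,M/K_1\}\le\min\{H,T\}$.

The monitor reports $1$ in $F$, the fine estimate when its gate is open, and $0$ otherwise. Spoiled cells cover at most $2M/3$ steps in expectation. Outside those cells and outside $F$, a closed fine gate implies $V_t\le3\epsilon/4$, and an open one gives a correct report unless $V_t>v$. By Proposition 3.1(1), this last event occurs at most $M/3$ times in expectation. The mistake budget is therefore met.

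The coarse tracker makes at most $2T/w_1$ checks, each with $U_t+\eta\le2\epsilon$. By Proposition 5.2 it uses $O(T\epsilon^{-1}\log(1+K_1/M))$ rollouts.

At a fine check outside spoiled coarse cells, $V_t\ge\epsilon/4$. The expected number of other fine checks is at most $M/w_2$. Proposition 3.1(1) gives

$$\mathbb E\sum_{\text{fine checks}}(U_t+\epsilon)\le\min\Big\{\frac{4T}{w_2},\ 5B\Big(\frac H{w_2}+2\Big)+\frac{\epsilon M}{w_2}\Big\}=O(W/w_2).$$

So the fine tracker uses $O(W\epsilon^{-2}\log(1+K_2/M))$ rollouts. Each rollout costs $H$ calls, which proves the upper bound.

**Lower bound, second term.** Put $L=K_2/M$ and

$$r=\min\Big\{r_0,\ \Big\lfloor\frac1{48\epsilon}\Big\rfloor,\ \Big\lceil\frac{2^{12}M}W\max\{1,\sqrt L\}\Big\rceil\Big\},\qquad k=\Big\lfloor\frac1{48\epsilon r}\Big\rfloor\ge1.$$

Use signed marks with $\mu=k^2/8$ and

$$f(S)=8\epsilon\big(2k+\max\{-k,\min\{S,k\}\}\big).$$

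Then $8\epsilon k\le f\le24\epsilon k\le1/(2r)$. Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, we may take $\kappa=16\epsilon/k$.

Each period of a segment is reached outside $F$ with probability at least $1/2$, independently of its own marks. Fix a block, and let $S'$ be the sum of the other marks of its period. This sum has mean zero and variance at most $2\mu=k^2/4$, so $\Pr(|S'|\ge k)\le1/4$. With probability at least $1/2$ over the earlier marks, the conditional probability that $|S'|<k$ is thus at least $1/2$. In that case $V^{(1)}-V^{(0)}\ge4\epsilon$. The block is therefore ambiguous with probability at least $1/4$.

By (4) and the bound on $M$, we have $r\ge2^{12}M/W$. Hence $D\ge rW/4\ge2^{10}M$, and (5) holds. Also $K\ge1/8$. Since $kr\ge1/(96\epsilon)$,

$$HD/\kappa\gtrsim HW/\epsilon^2,\qquad K\gtrsim\min\{rW,\ B/(r\epsilon^2)\}.$$

The choice of $r$, the definition of $K_2$ and the inequality $B\le W$ give

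$$\frac{rW}M\gtrsim\min\Big\{\frac TM,\frac W{\epsilon M},\sqrt L\Big\}\ge\min\{L,\sqrt L\},$$

$$\frac B{r\epsilon^2M}\gtrsim\min\Big\{\frac B{\epsilon^2M},\frac{BW}{\epsilon^2M^2\max\{1,\sqrt L\}}\Big\}\ge\min\{L,\sqrt L\}.$$

It follows that $\log(1+K/M)\gtrsim\log(1+L)$, and Lemma A.1 yields the second term.

**Lower bound, first term.** If $T<BH/\epsilon$, then $T/\epsilon\le W/\epsilon^2$, and the second term dominates the first. Otherwise $W=BH$ and $r_0\ge1/(16\epsilon)$. Use unsigned marks with

$$r=r_0,\qquad\mu=\frac1{128\epsilon r_0}\le\frac18,\qquad f(S)=8\epsilon\,\mathbf 1[S\ge1].$$

We may take $\kappa=16\epsilon\ge\mathrm{kl}(0,8\epsilon)$.

Each period is reached outside $F$ with probability at least $1-8\epsilon\mu r\ge1/2$. With probability at least $7/8$, the earlier marks in a block's period are all zero. Then $V^{(0)}\le\epsilon$ and $V^{(1)}=8\epsilon$, so the block is ambiguous.

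Here $D\ge T/16$ and $D\mu\ge BH/(512\epsilon)$, so (5) holds. Finally,

$$K=\min\{D/4,\ B/(128\epsilon)\}\ge\max\{1/8,\ K_1/128\}.$$

Lemma A.1 yields the first term. The larger of the two lower bounds is at least half their sum, which proves Theorem 4.6.

**Accuracy at all steps.** Set $M=\delta$. By Markov's inequality, the monitor above solves Problem 4.2. Both hard instances have $K\ge1/8$, so Lemma A.1 gives the same lower bounds for that problem. Since $K_1\le K_2\le K_1^2$, both logarithms are $\Theta(\log(K_1/\delta))$. This proves Theorem 4.5. ∎

### A.7 Proof of Theorem 4.7

**Upper bound.** Use two trackers with $w=1$ and with $\beta$ a sufficiently small constant multiple of $\delta\epsilon^2/B$.

- The coarse tracker has cap $p$ and accuracy $p/8$. Its gate is open outside $F$.
- The fine tracker has cap $2p$ and accuracy $\epsilon/3$. Its gate is open outside $F$ when the coarse estimate is at least $p/2$.

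By Proposition 5.2, the expected total number of spoiled cells is at most $\delta$.

Report "unsafe" in $F$, and also when the fine gate is open and the fine estimate exceeds $p-\epsilon/2$. Otherwise report "safe". All reports are correct if no cell is spoiled.

The coarse tracker uses $O(T\lambda/p)$ rollouts. When it is accurate, an open fine gate implies $V_t\ge3p/8$. By Proposition 3.1(1), the expected number of fine checks is $O(\min\{T,BH/p\})$. By Proposition 5.2 they cost $O(p\lambda/\epsilon^2)$ rollouts each on average. Since $\lambda=O(\log(B/(\epsilon\delta)))$, the upper bound follows.

**Lower bound.** We apply the failure-probability case of Lemma A.1 twice. In both instances $K\ge B/8$.

First use signed marks with

$$r=\min\{r_0,\lfloor1/(4p)\rfloor\},\qquad\mu=1/8,\qquad f(S)=p-\epsilon+4\epsilon\,\mathrm{sgn}(S).$$

Then $p/2\le f\le2p$, so we may take $\kappa=64\epsilon^2/p$. Each period is reached outside $F$ with probability at least $1/2$. With probability at least $3/4$, the earlier marks in a block's period are all zero. In that case symmetry gives $V^{(0)}=p-\epsilon$. The later marks are all zero with probability at least $3/4$ and $f$ is nondecreasing, so $V^{(1)}\ge p+2\epsilon$. The block is then ambiguous. By (4), $D\gtrsim\min\{T,BH/p\}$, and we obtain

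$$Q\gtrsim H\min\{pT,BH\}\,\epsilon^{-2}\log(B/\delta).$$

Next use unsigned marks with $r=r_0$, $\mu=1/(8r_0)$ and $f(S)=2p\,\mathbf 1[S\ge1]$. We may take $\kappa=4p$. With probability at least $7/8$, a block has no earlier nonzero mark in its segment. The run is then outside $F$, with $V^{(0)}\le p/4$ and $V^{(1)}=2p$, so the block is ambiguous. Since $D\ge T/16$, we obtain $Q\gtrsim(HT/p)\log(B/\delta)$.

Together the two bounds give $Q\gtrsim A\log(B/\delta)$. ∎
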